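# Universality of Neural Architecture Search for Few-Shot Learning: Random Weights Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural architecture search (NAS) for few-shot learning, such as MetaNTK-NAS, selects a network by inspecting it at random initialization. However, it has not been known how much an architecture can contribute to few-shot learning by itself. In this paper, we first prove that the choice of architecture can replace meta-training entirely. For every few-shot learning algorithm that is indifferent to class names, we construct an architecture on which one gradient step from i.i.d. Gaussian weights reproduces the algorithm on all tasks. Its size and width are polynomial in the circuit size of the algorithm. It consists of linear layers, layer normalization, sums and averages, and all of its weights are random and trained. Then, we determine exactly what architecture search can reach in the kernel regime: a continuous kernel is a limit of neural tangent kernels from our search space if and only if it is completely positive. As consequences, an untrained network can come arbitrarily close to the Bayes risk, and the condition number of MetaNTK cannot tell it from a network that implements any other learner.

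## 1. Introduction

Meta-learning uses past tasks to prepare a learner for new tasks with few examples. In a neural network, that experience can be stored in the initial weights or in the architecture. Model-agnostic meta-learning (MAML) [2] uses the weights, and suitably chosen weights can encode any learning algorithm [3]. NAS for few-shot learning [14] uses the architecture, for which no comparable theory exists.

Wang, Wang, Sun and Li [1] connected the two approaches. They showed that MAML on very wide networks is a kernel regression with the Meta Neural Tangent Kernel (MetaNTK), and they ranked untrained architectures by its condition number. In their formula, the term produced by meta-training does not depend on the support labels of the test task. The response to those labels is fixed by the neural tangent kernel (NTK), and therefore by the architecture. This raises a basic question:

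*Which learning algorithms can be obtained by choosing the architecture alone?*

One might expect a short list, since the weights are drawn after the architecture is chosen and know nothing about the tasks. We prove that, with a feature-learning step size, the only restriction is symmetry among class names.

With the smaller step size of [1], an architecture acts only through its NTK. The corresponding question is:

*Which kernels can an architecture search reach?*

We answer both questions exactly, for a search space made of standard operations. Our contributions are as follows.

- **Universality at Random Initialization.** Every symmetric few-shot learner is simulated, with polynomial overhead, by gradient descent from Gaussian initialization on some architecture (Theorem 1). One step is enough.
- **Characterization of Tangent Kernels.** The attainable NTKs are the completely positive kernels (Theorem 2). Convolution, pooling, ReLU and depth never lead outside this class.
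- **Implications for NAS.** Architecture search can match any meta-trained model without keeping a single trained weight (Corollary 1). The MetaNTK condition number can miss this entirely (Corollary 2).

## 2. Related Works

**Universality of Gradient Descent.** Finn and Levine [3] approximate any few-shot learner by one gradient step from specially constructed weights, without a polynomial size bound. Abbe and Sandon [4] and Abbe et al. [5] simulate efficient learners with polynomial overhead, again from constructed weights. Welper [6] also uses a hand-built network. Goel et al. [7] recover algorithms of constant description length by random restarts. Abbe and Boix-Adserà [8] point to carefully assigned initial weights as an unrealistic feature of such simulations, and prove limitations for fully connected networks with i.i.d. weights.

We borrow two ideas from this literature: a gradient step can write the data into weights that a circuit later reads [4, 5], and a network can act differently before and after adaptation [3]. Our result needs no assigned weight, frozen weight or restart.

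**Neural Tangent Kernels.** The NTK [9] can be computed for very general architectures [10], and our necessity proof uses a Gaussian conditioning argument of the kind developed in [10]. The closest work on the inverse problem is by Simon, Anand and DeWeese [11]. They realize dot-product kernels by designing an activation function for each kernel. We keep the operations fixed, vary only the wiring, and assume no rotational symmetry. Ni et al. [18] showed that layer normalization is an expressive nonlinearity when the weights can be chosen.

**Neural Architecture Search.** Training-free NAS scores candidates at initialization [1, 13]. Gaier and Ha [15] found experimentally that a topology can solve some tasks without weight training. Strong lottery tickets [16] select a subnetwork after seeing the random weights, whereas our architecture is fixed before they are drawn. Bencomo et al. [17] observed that meta-learned weights can largely erase differences between architectures. We prove a substitution in the opposite direction.

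## 3. Preliminaries

**Few-Shot Learning.** A support set $S$ consists of $m$ pairs $(x',y')$ with distinct inputs $x'\in\{0,1\}^d$ and one-hot labels $y'\in\mathbb R^k$. Every class occurs in $S$. A query $x\in\{0,1\}^d$ is an input that does not occur in $S$.

A *learner* is a map $\mathcal A(x,S)\in[0,1]^k$. It is *symmetric* if renaming the classes in $S$ permutes its output accordingly. A Boolean circuit computes $\mathcal A$ if it maps $x$ and the sorted list $S$ to the binary digits of $\mathcal A(x,S)$. An example of a learner is a meta-trained network together with its inner loop, run in finite precision with clipped outputs.

**Search Space.** Let $l$ be the width. For $u,v\in\mathbb R^l$, write $\langle u,v\rangle=u^\top v/l$ and $|u|^2=\langle u,u\rangle$. The symbol $\|\cdot\|$ denotes the usual Euclidean or operator norm. Let $P=I-\mathbf 1\mathbf 1^\top/l$, and fix $\nu>0$.

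An *architecture* is a directed acyclic graph, independent of $l$, whose nodes hold vectors in $\mathbb R^l$. Each node is one of the following:

- a *stem* $x_iw$, or a bias $w$, with a new parameter $w\sim\mathcal N(0,I_l)$;
- an output $Wu$ of a *linear layer*, with a new matrix $W$ of i.i.d. $\mathcal N(0,1/l)$ entries (a layer may apply its matrix to several nodes that precede it, which allows convolutions);
- $\mathrm{ReLU}(u)$, or $\mathrm{LN}(u)=Pu/\sqrt{\nu+|Pu|^2}$;
- a sum, average or entrywise maximum of earlier nodes (repeats are allowed, and the empty sum is zero).

The *size* is the number of nodes and edges. Edges carry no numbers. Since $u+u$ doubles a node and averaging with zero halves it, multiplication by a positive dyadic number with $b$ digits has size $O(b)$.

**Neural Net Setup.** With output node $h(x)$, the network is $f_\theta(x)=\gamma W^{\rm out}h(x)$, where $W^{\rm out}\in\mathbb R^{k\times l}$ has i.i.d. $\mathcal N(0,1/l)$ entries. The vector $\theta$ contains all stems, biases and matrices. We consider two scalings.

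- The *kernel scaling* of [1] has $\gamma=1$ and learning rate $\lambda/l$.
- The *feature-learning scaling* has $\gamma=l^{-1/2}$ and learning rate $\lambda$. On the matrices it agrees with the maximal-update parametrization [12].

Let $a_c$ be $\sqrt l$ times row $c$ of $W^{\rm out}$, so that $f_c(x)=\gamma\sqrt l\,\langle a_c,h(x)\rangle$. In both scalings, the normalized empirical NTK is
$$\hat\Theta_{cc'}(x,x')=\nabla_\theta\langle a_c,h(x)\rangle\cdot\nabla_\theta\langle a_{c'},h(x')\rangle .$$

**MAML.** The meta-output $F^\tau_\theta(x,S)$ is the network output at $x$ after $\tau$ gradient steps on $\frac12\sum_{(x',y')\in S}\|f(x')-y'\|^2$, started at $\theta$. All parameters are updated with the same learning rate. The MAML objective is the risk $\frac12\mathbb E\|F_\theta^\tau(x,S)-y\|^2$, where $y$ is the query label.

## 4. Theoretical Results

**Notation.** We write $\theta_0$ for the random initialization. Constants may depend on $\lambda$ and $\nu$.

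### 4.1 Universality at Random Initialization

**Theorem 1 (Universality).** *Use the feature-learning scaling with any fixed $\lambda>0$. There is a constant $C$ with the following property. Let $\mathcal A$ be a symmetric learner computed by a Boolean circuit, and let $Q\ge2$ bound $d$, $m$ and the circuit size. Then there is an architecture of size at most $Q^C$ such that, for every width $l\ge Q^C$, with probability at least $1-e^{-\sqrt l}$ over $\theta_0$,*
$$\|F^\tau_{\theta_0}(x,S)-\mathcal A(x,S)\|\le 1/Q$$
*simultaneously for all support sets $S$, all queries $x$ and all $1\le\tau\le Q$.*

*The architecture uses no ReLU, maximum or weight sharing. For rational $\lambda$ and $\nu$, it can be built from the circuit in time $Q^{O(1)}$.*

Symmetry is also necessary. Permuting the rows of $W^{\rm out}$ preserves the law of $\theta_0$. Hence a learner that is approximated to every accuracy, with probability above $1/2$, must be symmetric.

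**Main Proof Ideas.** A random matrix destroys the direction of a vector but preserves its length, so we compute with lengths. The basic block is an average of parallel residual branches, each followed by normalization:
$$\frac1R\sum_{r=1}^R\mathrm{LN}(v+W_ru)\approx\frac{Pv}{\sqrt{\nu+|Pv|^2+|u|^2}} .$$
The vectors $W_ru$ cancel in the average, while their common length survives in the denominator. Each $W_r$ receives a gradient of order $1/R$, so training barely changes the block.

From these blocks we build switches and logic gates. A polynomial number of other matrices are left unprotected and act as registers. The first gradient step records $S$ in the lengths and angles of their outputs. A circuit reads the record, runs $\mathcal A$, and routes the appropriate registers to the output.

**Challenges.** The search space has no subtraction and no prescribed nonzero vector, so thresholds must come from normalization. After adaptation, the input of a layer depends on that layer's weights, so the approximation above must hold uniformly over a ball in $\mathbb R^l$. Finally, neither errors nor gradients may grow exponentially with circuit depth. Lemmas 1 and 2 address these points.

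### 4.2 Equivalence between Architectures and Completely Positive Kernels

Here inputs range over $[0,1]^d$, as pixel intensities do.

**Definition 1 (Complete Positivity).** A matrix is *completely positive* if it equals $BB^\top$ for an entrywise nonnegative $B$. A kernel is completely positive if all its finite Gram matrices are.

**Definition 2 (Attainable Kernel).** A kernel $K$ is *attainable* if, for every $\varepsilon>0$, some architecture satisfies $\sup_{x,x'}\|\hat\Theta(x,x')-K(x,x')I_k\|\le\varepsilon$ at $\theta_0$ with probability tending to one as $l\to\infty$.

**Theorem 2 (Attainable Kernels).** *A continuous kernel on $[0,1]^d$ is attainable if and only if it is completely positive.*

**Remarks.** The infinite-width MetaNTK is an explicit function of the NTK [1], so Theorem 2 also describes the MetaNTKs available to a search.

Complete positivity is stronger than being positive semidefinite and entrywise nonnegative, already on five points [19]. However, every finite-rank kernel $\sum_j\phi_j(x)\phi_j(x')$ with continuous $\phi_j$ is attainable after adding a constant. To see this, use the features $(b\pm\phi_j)/\sqrt2$ with $b$ large.

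The class also contains the kernel that matters for one-shot learning. Suppose the classes of a task are drawn independently, class $c$ has input law $p_c$, and $p=\mathbb E_cp_c>0$. By Bayes' rule, the optimal classifier picks the support point $x'$ that maximizes $\mathbb E_c[p_c(x)p_c(x')]/(p(x)p(x'))$. This is the positive-pair kernel of [20], and it is completely positive.

Theorem 1 nevertheless goes beyond every kernel. Fix the inputs, draw balanced labels $y_1,\dots,y_m\in\{\pm1\}$ uniformly with $m\ge4$, and give the query the label $z=y_1y_2y_3$. Then $\mathbb E[zy_i]$ is $-\frac1{m-1}$ for $i\le3$ and $\frac3{(m-1)(m-3)}$ otherwise. The labels have covariance $\frac m{m-1}I$ on the sum-zero subspace. So a predictor that is affine in the labels explains at most a fraction $\frac3{(m-1)(m-3)}$ of the variance of $z$. This covers the kernel limit of MAML in [1], for any kernel and any amount of meta-training. Theorem 1 solves the same task with no meta-training.

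## 5. Implications for Training-Free NAS

Both corollaries use the feature-learning scaling.

**Corollary 1 (Architecture Replaces Meta-Training).** *Let the task distribution be invariant under renaming classes. Let $\mathcal A$ be any learner, and let $Q\ge2$ bound $d$, $m$, $\tau$ and its circuit size. There is an architecture of size $Q^{O(1)}$ such that, for $l\ge Q^{O(1)}$, with probability at least $1-e^{-\sqrt l}$, the MAML objective at $\theta_0$ is at most the risk of $\mathcal A$ plus $1/Q$. In particular, untrained networks come arbitrarily close to the Bayes risk.*

**Corollary 2 (Blindness of the Condition Number).** *Fix two symmetric learners computed by circuits, a batch size $M\ge m$ and $\varepsilon>0$. The learners can be simulated to accuracy $\varepsilon$, as in Theorem 1, by two architectures with the following property. With probability tending to one as $l\to\infty$, on every batch of tasks made of at most $M$ inputs, all distinct, their MetaNTK condition numbers are finite and differ by at most $\varepsilon$. Here the MetaNTK is assembled from $\hat\Theta$, as in MetaNTK-NAS.*

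For example, one learner may be nearly Bayes-optimal while the other always picks the least likely class. Neither architecture contains a ReLU, so counting activation patterns does not separate them either.

**Cost of the Search.** A search that uses labels needs only polynomially many tasks. There are $e^{O(s\log s)}$ architectures of size at most $s$, for $s\ge d$. Score each on $n$ tasks, with fresh weights for every task and the loss truncated at $k$. By Hoeffding's inequality, all expected scores are estimated to within $O(k\sqrt{s\log s/n})$ with high probability.

Computation is the real obstacle. Any polynomial-time meta-learning method gives a polynomial-time search, because its output can be compiled by Theorem 1. But no efficient search succeeds on all distributions if pseudorandom functions exist [21]. When the two classes are the level sets of a pseudorandom bit, Theorem 1 gives a small accurate architecture, although no efficient procedure predicts noticeably better than chance from sampled tasks.

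## Conclusion

In this paper, we determined what the choice of architecture can achieve in few-shot learning. With a feature-learning step, Gaussian-initialized networks realize every symmetric learner at polynomial cost. In the kernel regime, they realize exactly the completely positive kernels.

These are statements about a search space. Our architectures are irregular, the exponents are large, and we report no experiments. We use access to individual input coordinates and normalization after a sum, so we make no universality claim for the small cell space searched in [1]. Batch normalization is not covered. Whether regular stacks of small cells retain this power remains open.

## Overview of the Appendix

- Appendix A constructs the attenuator and the switch.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves the corollaries.

## A. Helper Lemmas

We use the following standard facts.

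- A function $g$ of a standard Gaussian vector has variance at most $\mathbb E\|\nabla g\|^2$ (Poincaré). If $g$ is $L$-Lipschitz, it exceeds its mean by $r$ with probability at most $e^{-r^2/2L^2}$.
- An $l\times l$ matrix of i.i.d. $\mathcal N(0,1/l)$ entries has norm at most $3$ with probability at least $1-e^{-l/2}$.
- A ball of radius $r$ in $\mathbb R^l$ has an $\eta$-net with at most $(1+2r/\eta)^l$ points.

A *module* is a part of an architecture with two inputs $v,u$, one output, and its own parameter vector $\omega$, initialized at $\omega_0$. Derivatives are measured as operators from the norm $(|v|^2+|u|^2+\|\omega\|^2)^{1/2}$ to the norm $|\cdot|$. Two maps are *$\eta$-close* on a set if their values and their first derivatives differ there by at most $\eta$. Put
$$\mathcal B_N=\{|v|\le N,\ |u|\le N,\ \|\omega-\omega_0\|\le1\}.$$
In these norms, a stem or bias has derivative at most $l^{-1/2}$ with respect to its parameter.

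We also use a *composition rule*. Consider a circuit of depth $L$ and bounded fan-in. Suppose its maps have first and second derivatives bounded by $B\ge2$ within distance one of their arguments. Replace each map by one that is $\eta$-close there. By the chain rule and induction on depth, the two circuits are $B^{O(L)}\eta$-close, provided this quantity is below one.

**Lemma 1 (Attenuator).** *For every $N\ge2$ there is a module of size $N^{O(1)}$ such that, for $l\ge N^{O(1)}$, with probability $1-e^{-\Omega(l)}$, it is $1/N$-close on $\mathcal B_N$ to*
$$T(v,u)=\frac{Pv}{\sqrt{1+|u|^2}} .$$

Since $T$ does not depend on $\omega$, the derivative of the module with respect to its own weights is at most $1/N$.

*Proof.* Let $R$ and $1/\beta$ be large powers of two, and let $l\ge R$. Choose a dyadic $\zeta>0$ with $\nu'=\nu/\zeta^2\in[1,1+\beta^2]$. Define
$$\psi(z)=\mathrm{LN}(\zeta z)=\frac{Pz}{\sqrt{\nu'+|Pz|^2}},\qquad H(z,u,\omega)=\frac1R\sum_{r=1}^R\psi(z+W_ru),$$
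where $\omega$ lists the entries of $W_1,\dots,W_R$. The module is $\beta^{-1}H(\beta v,u,\omega)$. We compare $H$ with
$$H_*(z,u)=Pz/\sigma,\qquad \sigma=\sqrt{\nu'+|Pz|^2+|u|^2}\ge1 .$$

**Step I. Uniform control of the denominators.** At $\omega_0$, let
$$X_r=\sqrt{\nu'+|P(z+W_ru)|^2},\qquad D=\Big(\frac1R\sum_r(X_r-\sigma)^2\Big)^{1/2}.$$
Fix $z$ and $u$. Then $W_ru=|u|\xi_r$ for independent standard Gaussian vectors $\xi_r$, and $X_r$ is $|u|/\sqrt l$-Lipschitz in $\xi_r$. We have $\mathbb EX_r^2=\sigma^2-|u|^2/l$ and $\operatorname{Var}X_r\le|u|^2/l$. Hence
$$(\sigma-\mathbb EX_r)^2\le\sigma^2-(\mathbb EX_r)^2\le2|u|^2/l,\qquad \mathbb ED^2\le3|u|^2/l .$$
Since $D$ is $|u|/\sqrt{lR}$-Lipschitz in $(\xi_r)_r$,
$$\Pr\big(D>3|u|R^{-1/4}\big)\le e^{-l\sqrt R/2}.$$

With probability at least $1-(R+1)e^{-l/2}$, every $\|W_r\|\le3$ and $\|R^{-1}\sum_rW_r\|\le3R^{-1/2}$. On this event, moving $(z,u)$ changes $D$ by at most $2|\Delta z|+4|\Delta u|$.

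Take nets of mesh $NR^{-1/4}$ in the balls $|z|\le 2N$ and $|u|\le2N$. There are at most $(5R^{1/4})^{2l}$ pairs of net points. For $R$ above an absolute constant, a union bound gives $D\le12NR^{-1/4}$ on both balls, with probability $1-e^{-\Omega(l)}$.

**Step II. Values.** Since $|P(z+W_ru)|\le X_r$ and $\sigma\ge1$,
$$|\psi(z+W_ru)-P(z+W_ru)/\sigma|\le|X_r-\sigma| .$$
Averaging gives $|H-H_*|\le D+3|u|R^{-1/2}$ at $\omega_0$.

The map $\psi$ is $1$-Lipschitz. So moving $\omega$ a distance at most $2$ changes $H$ by at most $R^{-1}\sum_r\|\Delta W_r\|\,|u|\le4NR^{-1/2}$. Thus $|H-H_*|=O(NR^{-1/4})$ whenever $|z|,|u|\le2N$ and $\|\omega-\omega_0\|\le2$.

**Step III. Derivatives.** On any Hilbert space, $y\mapsto y/\sqrt{\nu'+|y|^2}$ has first and second derivatives bounded by absolute constants. The map $(W_r,u)\mapsto W_ru$ is bilinear. So $E=H-H_*$ has second derivative $O(N^2)$ on the set of Step II. On $\mathcal B_N$, Taylor's formula with step $\eta=R^{-1/8}$ gives
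$$\|\partial E\|\le\frac{2\sup|E|}{\eta}+\frac\eta2\sup\|\partial^2E\|=O(N^2R^{-1/8}).$$

**Step IV. Rescaling.** The module is therefore $O(N^2R^{-1/8}/\beta)$-close to
$$\beta^{-1}H_*(\beta v,u)=Pv\,(\nu'+\beta^2|Pv|^2+|u|^2)^{-1/2},$$
which is $O(\beta^2N^3)$-close to $T$. Take $1/\beta$ of order $N^2$ and then $R$ of order $N^{40}$, with large enough constants. ∎

**Lemma 2 (Switch).** *Fix thresholds $0<\alpha<\alpha'$. For every $N\ge2$ there is a module $\mathsf S(v,u)$ of size $N^{O(1)}$ such that, for $l\ge N^{O(1)}$, with probability $1-e^{-\Omega(l)}$:*

- *on $\mathcal B_N\cap\{|u|^2\le\alpha\}$, it is $1/N$-close to the map $Pv$;*
- *on $\mathcal B_N\cap\{|u|^2\ge\alpha'\}$, it is $1/N$-close to the zero map.*

*The exponents depend only on $\alpha$, $\alpha'$ and $\nu$.*

*Proof.* Give the module its own bias $b$. With probability $1-e^{-\Omega(l)}$, its initial value satisfies $|b|\le2$ and $\mu=|Pb|^2\in[1/2,2]$. We first freeze $b$ and use exact attenuators.

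Let $G$ be a power of two. Choose $L=O(\log G)$ with $\big(\frac{1+\alpha'}{1+\alpha}\big)^L\ge16G^4$. Then there is a power of two $\Lambda=G^{O(1)}$ with
$$2G^4(1+\alpha)^L\le\Lambda^2\le\tfrac12(1+\alpha')^L .$$
Apply $T(\cdot,u)$ to $b$ a total of $L$ times, multiply by $\Lambda$, and call the result $z$. Put $z'=G\,T(b,z)$, and output $T(v,z')=s\,Pv$. Here
$$|z|^2=\frac{\Lambda^2\mu}{(1+|u|^2)^L},\qquad |z'|^2=\frac{G^2\mu}{1+|z|^2},\qquad s=\frac1{\sqrt{1+|z'|^2}} .$$

If $|u|^2\le\alpha$, then $|z|^2\ge G^4$, so $1-s\le1-s^2\le2/G^2$. If $|u|^2\ge\alpha'$, then $|z|\le1$, so $s\le2/G$. In both cases, logarithmic differentiation gives
$$\Big|\frac{ds}{d|u|^2}\Big|\le\frac L2\,s(1-s^2)\le\frac LG .$$
The output is thus $O(N^2L/G)$-close to the required map. Taking $G$ of order $N^4$ makes this at most $1/(2N)$.

Now replace each $T$ by the module of Lemma 1 with parameter $N'$. Also unfreeze $b$, which is $l^{-1/2}$-close to a constant. In the chain of length $L$, the first argument of $T$ has norm at most $2$. The derivatives of $T$ there are bounded by an absolute constant, whatever $u$ is, so the composition rule loses a factor $2^{O(L)}=N^{O(1)}$.

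The rest of the circuit has constant depth, counting a scalar multiplication as one map. Its arguments and derivatives are bounded by $N^{O(1)}$. Taking $N'$ and $l$ above sufficiently large powers of $N$ completes the proof. ∎

## B. Proof of Theorem 1

All switches use Lemma 2 with $N=Q^{C_1}$, where the constant $C_1$ is chosen last. We write $\approx$ for an error of at most $Q^{O(1)}/N$, with an exponent independent of $C_1$. Errors of node values and of $a_c$ are measured in $|\cdot|$. Errors of parameters and gradients are measured in the Euclidean (Frobenius) norm. We take $l\ge N^2$, and large enough for Lemma 2.

Let $t=\sqrt{\lambda/2}$, and let $\rho>0$ be dyadic and within $1/N$ of $(2\lambda)^{-1/2}$. Then $\lambda\rho\approx t$ and $2\rho t\approx1$.

**Step I. Encoding a support set.** We use standard fingerprinting by primes. Regard inputs as integers below $2^d$, and let $\mathcal P$ be the first $dm^2$ primes. The product of the pairwise differences of $m$ distinct inputs has fewer than $dm^2$ prime factors. Hence some $p\in\mathcal P$ gives these inputs distinct residues.

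A *register index* is a triple $j=(p,r,i)$ with $p\in\mathcal P$, $0\le r<p$ and $0\le i\le d$. There are $Q^{O(1)}$ of them. With the convention $x_0=1$, define
$$\mathcal O(x)=\{(p,\ x\bmod p,\ i):p\in\mathcal P,\ x_i=1\},\qquad n_j=\sum_{(x',y')\in S:\ j\in\mathcal O(x')}y'\ \in\mathbb Z^k_{\ge0}.$$
The *flags* are the truth values of $n_j=0$ and, for $j\ne j'$, of $\|n_j+n_{j'}\|^2\le2$.

The flags determine $S$ up to class names, in polynomial time, as follows. Take the least $p$ for which exactly $m$ of the vectors $n_{(p,r,0)}$ are nonzero. Each such residue $r$ belongs to a single example. Its bit $i$ is one exactly when $n_{(p,r,i)}\ne0$. For two such residues, $\|n_{(p,r,0)}+n_{(p,r',0)}\|^2$ is $4$ if the labels agree and $2$ otherwise.

**Step II. The controller.** Define a Boolean circuit that maps $x$ and the flags to numbers $o_j\in[0,1]$.

1. If all $n_j$ vanish, it sets $o_j=1$ for $j\in\mathcal O(x)$ and $o_j=0$ otherwise.
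2. Otherwise it decodes $S$. If $x$ occurs in $S$, it sets every $o_j=0$.
3. If $x$ is a query, it names the classes arbitrarily and runs $\mathcal A$. For each class it picks one example, with index $j=(p,r,0)$ from the decoding, and sets $o_j$ to the output of $\mathcal A$ for that class. All other $o_j$ are zero.

The circuit needs $Q^{O(1)}$ two-input NOR gates. Write its outputs in binary as $o_j=\sum_{q=0}^Q2^{-q}o_{jq}$. In case 3, the symmetry of $\mathcal A$ gives
$$\sum_jo_jn_j=\mathcal A(x,S).\tag{1}$$

**Step III. The architecture.** Take a bias $e$, stems $x_iw_i$, and one linear node $g_j=U_je$ for each register index. Represent true by $Pe$ and false by $0$. Use the following switches, each with its own parameters.

| Purpose | Module | Thresholds |
|---|---|---|
| negation of $x_i$ | $\mathsf S(e,x_iw_i)$ | $1/4,\ 1/2$ |
| NOR of bits $z,z'$ | $\mathsf S(e,z+z')$ | $1/4,\ 1/2$ |
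| flag of $j$ | $\mathsf S(e,g_j)$ | $1+t^2/3,\ 1+2t^2/3$ |
| flag of $j,j'$ | $\mathsf S(e,g_j+g_{j'})$ | $2+7t^2/3,\ 2+8t^2/3$ |

Wire the controller from these, and let $z_{jq}$ be the node that represents the negation of $o_{jq}$. With thresholds $1/4$ and $1/2$, the output node is
$$h(x)=\rho\sum_j\sum_{q=0}^Q2^{-q}\,\mathsf S(g_j,z_{jq}).$$
There are $Q^{O(1)}$ switches, each of size $N^{O(1)}$, and the construction is explicit.

We work on the following event. All switches satisfy Lemma 2, all $\|U_j^0\|\le3$, and the Gram matrix of the vectors $\mathbf 1,e^0,w_i^0,a_c^0,g_j^0$ is entrywise within $1/N$ of the identity. Superscript $0$ denotes initial values. This event fails with probability at most $Q^{O(1)}e^{-\Omega(l/N^2)}$, which is below $e^{-\sqrt l}$ for $l\ge Q^C$. It does not involve $S$ or $x$, and the rest of the proof is deterministic.

**Step IV. Values and gradients.** Let $n$ be zero or the array of a support set. Say that $\theta$ *stores* $n$ if three conditions hold: all parameters other than $W^{\rm out}$ and the $U_j$ are $\approx$ their initial values, every $\|U_j\|\le Q^{O(1)}$, and
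$$g_j\approx g_j^0+t\sum_cn_{jc}a_c^0,\qquad a_c\approx a_c^0+t\sum_jn_{jc}g_j^0 .\tag{2}$$
By near-orthonormality, (2) implies, for $j\neq j'$,
$$|g_j|^2\approx1+t^2\|n_j\|^2,\qquad |g_j+g_{j'}|^2\approx2+t^2\|n_j+n_{j'}\|^2,\qquad \langle a_c,Pg_j\rangle\approx2t\,n_{jc}.\tag{3}$$

The quantities $\|n_j\|^2$ and $\|n_j+n_{j'}\|^2$ are integers. For large $C_1$, every flag switch and input switch therefore has its arguments in $\mathcal B_N$ and on the correct side of its thresholds. By induction through the controller, every bit node is within $1/N$ of its correct value. Errors do not accumulate, because each switch restores this accuracy.

Let $\partial$ denote the derivative with respect to $\theta$. We have $\|\partial g_j\|\le|e|+\|U_j\|/\sqrt l\le2$. If a bit node $z=\mathsf S(e,u)$ has $\|\partial u\|\le4$, then Lemma 2 gives
$$\|\partial z\|\le l^{-1/2}+\frac{l^{-1/2}+4+1}{N}\le\frac7N .$$
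By induction, this holds for all bit nodes. Applying Lemma 2 to the output switches now gives
$$h(x)\approx\rho\sum_jo_jPg_j,\qquad \partial h(x)\approx\Big(\Delta\theta\mapsto\rho\sum_jo_jP\,\Delta U_j\,e\Big).\tag{4}$$
The error bounds in (4) do not depend on the errors in the storing conditions, as long as those are small enough to keep the switches in range.

**Step V. The first step writes the data.** The initialization stores $n=0$, so the controller is in case 1. By (4), $f_c(x')=\langle a_c,h(x')\rangle\approx0$, and the residual $y'-f(x')$ is $\approx y'$.

The gradient of $f_c(x')$ with respect to row $c$ of $W^{\rm out}$ is $h(x')/\sqrt l$. By (4), its gradient with respect to $U_j$ is $\approx\rho\,o_j(Pa_c)e^\top/l$, and its gradient with respect to all remaining parameters is $\approx0$. Summing over $S$, the updates are
$$\Delta a_c\approx\lambda\rho\sum_jn_{jc}g_j^0,\qquad \Delta U_j\approx\lambda\rho\sum_cn_{jc}\,a_c^0(e^0)^\top/l .$$
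Since $|e^0|\approx1$ and $\lambda\rho\approx t$, the new parameters store the array $n$ of $S$.

**Step VI. Later steps preserve the data.** While $\theta$ stores this $n$, the controller is in case 2 on every support input. By (4),
$$\|\nabla_\theta f_c(x')\|\le|h(x')|+|a_c|\,\|\partial h(x')\|\approx0,$$
and the residuals are bounded. So each step moves $\theta$ by at most $Q^{O(1)}/N$, with the same bound at every step. The changes in $a_c$ and $g_j$ obey a bound of the same form. By induction, the total movement over at most $Q$ steps is $\approx0$, and $\theta$ still stores $n$.

**Step VII. Prediction.** On a query, the controller is in case 3. Combining (4), (3) and (1),
$$f_c(x)\approx2\rho t\sum_jo_jn_{jc}\approx\mathcal A_c(x,S).$$
A large enough $C_1$ makes the total error at most $1/Q$. ∎

Case 2 serves only to make later steps harmless. For $\tau=1$ it can be removed, and the network then follows $\mathcal A$ on support inputs too.

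## C. Proof of Theorem 2

### C.1 Completely Positive Kernels Are Attainable

**Step I. Nonnegative features.** Put $p_i=x_i^2/(1+x_i^2)\in[0,1/2]$. Express $K$ in these coordinates, and extend it to $[0,1]^d$ by replacing $p_i$ with $\min(p_i,1/2)$. The extension is continuous and completely positive.

Its Bernstein polynomials in the $2d$ variables $(p,p')$ converge uniformly to it. They have the form $\sum_{q,q'}K_{qq'}\,\pi_q(p)\pi_{q'}(p')$, where $(K_{qq'})$ is a Gram matrix on a grid. Each $\pi_q$ is a positive multiple of a product of factors $p_i$ and $1-p_i$. Factor the Gram matrix as $BB^\top$ with $B\ge0$. Then $K$ is uniformly approximated by
$$\sum_j\phi_j(x)\phi_j(x'),\qquad \phi_j=\sum_qB_{qj}\pi_q .$$

**Step II. An ideal circuit.** Take stems $x_iw_i$ and a bias $b$, and suppose for now that $|w_i|=|Pb|=1$. Applying $T(\cdot,x_iw_i)$ twice multiplies $Pv$ by $1-p_i$. With $z=G\,T(b,Gx_iw_i)$, we also have
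$$G\,T(v,Gz)=\Big(G^{-2}+\frac1{G^{-2}+x_i^2}\Big)^{-1/2}Pv .$$
The scalar tends to $x_i$ uniformly on $[0,1]$ as $G\to\infty$. So we can also multiply by $p_i=x_i^2(1-p_i)$ to any accuracy.

Using compositions, sums and dyadic multiples, we obtain a fixed circuit of attenuators with output $\sum_j\tilde\phi_j(x)Pb_j$. Here the $b_j$ are new biases, and each $\tilde\phi_j$ is uniformly as close to $\phi_j$ as we wish. The $\tilde\phi_j$ are jointly continuous in $x$, $|w_i|$ and $|Pb|$. These norms tend to one in probability, so the approximation persists for the actual stems. Also $\langle Pb_j,Pb_{j'}\rangle\to\delta_{jj'}$.

The only parameters of this circuit are stems and biases, so its derivative with respect to them is $O(l^{-1/2})$.

**Step III. The architecture.** Replace each attenuator using Lemma 1. The depth and derivative bounds of the ideal circuit do not depend on $l$. Fix $\eta>0$. By the composition rule, we can choose the approximations and then $N$ so that, with probability tending to one,
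$$\sup_{x,x'}|\langle h(x),h(x')\rangle-K(x,x')|\le\eta,\qquad \sup_x\|\partial h(x)\|\le\eta .$$
The readout contributes $\delta_{cc'}\langle h(x),h(x')\rangle$ to $\hat\Theta_{cc'}$. All other parameters together contribute at most $\eta^2|a_c||a_{c'}|$ in absolute value. Hence $K$ is attainable.

### C.2 Attainable Kernels Are Completely Positive

Completely positive matrices of a given order form a closed convex cone [19]. Complete positivity is preserved by entrywise products, through tensoring the factors, and by summing over groups of indices.

Fix an architecture and finitely many inputs $x^i$. We show that the distance from $(\hat\Theta_{11}(x^i,x^j))_{ij}$ to the cone tends to zero in probability. Since the cone is closed, this proves the claim.

**Step I. The forward pass.** Let $Z_1,Z_2,\dots$ be finitely many Lipschitz, coordinatewise nondecreasing functions of a standard Gaussian vector, with nonnegative means. Their second-moment matrix is completely positive. Indeed, let $B_s$ be Brownian motion. The Clark–Ocone formula states that
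$$Z_i(B_1)=\mathbb EZ_i+\int_0^1\Gamma_{i,s}\cdot dB_s,\qquad \Gamma_{i,s}=\mathbb E[\nabla Z_i(B_1)\mid B_s].$$
The vectors $\Gamma_{i,s}$ are entrywise nonnegative. Hence
$$\mathbb EZ_iZ_j=\mathbb EZ_i\,\mathbb EZ_j+\int_0^1\mathbb E[\Gamma_{i,s}\cdot\Gamma_{j,s}]\,ds$$
is a mixture of Gram matrices of nonnegative vectors.

Consider the empirical law of the $l$ coordinates, taken jointly over all nodes and all inputs. We claim that it converges in probability, in quadratic Wasserstein distance, to the law of such a family $(Z_i)$. We argue by induction along the graph.

- A stem or bias adds a new Gaussian coordinate with nonnegative coefficients.
- ReLU, sums, averages and maxima are Lipschitz. They preserve monotonicity and nonnegative means.
- LN sends $Z$ to $(Z-\mathbb EZ)/\sqrt{\nu+\operatorname{Var}Z}$, since the empirical mean and variance converge.
- Given the past, the coordinates produced by a linear layer are i.i.d. Gaussian vectors. Their covariance is the Gram matrix of the layer's inputs, which by induction converges to some $BB^\top$ with $B\ge0$. By the conditional law of large numbers, the new limit is $B\xi$ for a fresh standard Gaussian $\xi$.

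Thus the joint Gram matrix of all node values converges to a completely positive matrix.

**Step II. Reduction to traces.** The readout contributes $\langle h(x^i),h(x^j)\rangle$ to the NTK, which is covered by Step I. All Jacobians between nodes have operator norm bounded in probability, so stems and biases contribute $O_P(1/l)$.

Consider a linear layer with inputs $u_p^i$, where $p$ indexes the nodes to which it is applied. Let $J_p^i$ be the Jacobian of $h(x^i)$ with respect to its output number $p$. The layer contributes
$$\sum_{p,p'}\langle u_p^i,u_{p'}^j\rangle\cdot\frac1l\,a_1^\top J_p^i(J_{p'}^j)^\top a_1 .$$
The vector $a_1$ is standard Gaussian and independent of the Jacobians. So the second factor equals $\frac1l\operatorname{tr}J_p^i(J_{p'}^j)^\top+o_P(1)$. It remains to show that this matrix of traces, indexed by the pairs $(i,p)$, is within $o_P(1)$ of the cone.

**Step III. The backward pass.** A perturbation of bounded rank and bounded norm changes a normalized trace by $O(1/l)$. We make two such perturbations.

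First, the Jacobian of LN is a positive multiple of the identity plus a matrix of rank at most two. We drop the latter.

Second, for each layer let $\Pi$ project onto the span of its inputs. Replace $W$ in the Jacobians by $\tilde W=W(I-\Pi)+W'\Pi$, where $W'$ is an independent copy of $W$. The projection $\Pi$ is determined by earlier nodes, and the forward pass uses $W$ only through $W\Pi$. Hence the matrices $\tilde W$ have i.i.d. $\mathcal N(0,1/l)$ entries and are independent of each other and of the forward pass.

Each modified Jacobian is a sum, over paths in the graph, of products
$$D_L\tilde W_LD_{L-1}\cdots\tilde W_1D_0 .$$
The $D_q$ are bounded nonnegative diagonal matrices determined by the forward pass. This holds for any choice of subgradients of ReLU and maximum. A path meets each layer at most once, and the layers are met in a fixed order.

Condition on the forward pass. Two paths through different sets of layers contribute zero to the expected trace, since some $\tilde W$ then occurs exactly once. For two paths through the same layers, the identity $\mathbb E[\tilde WM\tilde W^\top]=(\operatorname{tr}M/l)I$ gives the contribution
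$$\prod_{q=0}^L\frac1l\operatorname{tr}(D_qD_q').$$
This is the inner product of two nonnegative vectors, namely the normalized tensor products of the diagonals. So the conditional expectation of the trace matrix is completely positive. By the Poincaré inequality, each normalized trace has conditional variance $O(l^{-2})$. This completes the proof. ∎

## D. Proofs of the Corollaries

*Proof of Corollary 1.* For a permutation $\pi$ of the classes, define a learner $\mathcal A_\pi$ as follows. Number the classes by their first appearance in the sorted support set, rename them by $\pi$, run $\mathcal A$, and undo the renaming. Each $\mathcal A_\pi$ is symmetric and has circuit size $Q^{O(1)}$.

By invariance of the task distribution, the average risk of $\mathcal A_\pi$ over $\pi$ equals the risk of $\mathcal A$. Choose a $\pi$ that does no worse. Apply Theorem 1 with a sufficiently large power of $Q$ in place of $Q$. An output error $\eta\le1$ changes the loss by at most $2\sqrt k\,\eta$, which gives the bound.

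Finally, the Bayes predictor $\mathbb E[y\mid x,S]$ is a function on a finite set. Every dyadic rounding of it is computed by a circuit. ∎

*Proof of Corollary 2.* Run the construction of Appendix B for both learners with $Q\ge M$, using the first $dM^2$ primes. At $\theta_0$, both controllers are in case 1. By (4), the readout and the registers each contribute $\approx\rho^2\,\#(\mathcal O(x)\cap\mathcal O(x'))\,I_k$ to the NTK, and all other parameters contribute $\approx0$. So as $Q\to\infty$, on the events of Appendix B, both empirical NTKs tend to
$$\Theta_*(x,x')=\lambda^{-1}\,\#\big(\mathcal O(x)\cap\mathcal O(x')\big)\,I_k .$$
This kernel does not depend on the learner. On any $M$ distinct inputs, some prime gives distinct residues, so the matrix of $\Theta_*$ is at least $\lambda^{-1}I$.

The MetaNTK of [1] has the form $B\Theta B^\top$, where $\Theta$ is the NTK matrix on all inputs of the batch. The matrix $B$ is the identity on the query columns. For a task with queries $X$ and support inputs $X'$, its block on the support columns is
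$$-\Theta(X,X')\,\Theta(X',X')^{-1}\big(I-e^{-\lambda\tau\Theta(X',X')}\big).$$
Thus $BB^\top\succeq I$, and the MetaNTK is positive definite and continuous in $\Theta$ near $\Theta_*$. Both condition numbers therefore converge to the same finite limit. There are finitely many batches, so one large $Q$ works for all of them. ∎
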